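# A polynomial price for safeguarding scalar-model methods, with application to mixed-norm regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many first-order solvers replace the Hessian by a multiple of the identity and protect the resulting steps with a line search, a trust region or a watchdog. We prove that this protection changes the best possible exponent of convergence. Let $q_*$ be the optimal exponent of unrestricted step-sizes on smooth convex problems that grow quadratically outside a ball. Every rule that returns to the initial level set at bounded intervals has exponent at most $3q_*/(q_*+2)<q_*$, even if it knows the entire objective. In contrast, $q_*$ is attained by random step-sizes drawn without looking at the problem. For the lasso, and hence for the group lasso and the multi-task lasso, we also obtain explicit bounds. Every descent rule has worst-case error $\Omega(N^{-4/3})$ after $N$ steps, and every rule that stays in the initial level set has error $\Omega(N^{-3/2})$.

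## 1. Introduction

Consider the problem

$$\min_w\ \Phi(w)=L(w)+R(w),\tag{1.1}$$

with a smooth convex loss $L$ and a convex regularizer $R$. Modelling the Hessian of $L$ by $h_k^{-1}I$ leads to the iteration

$$w^{k+1}=\operatorname{Prox}_{h_kR}\big(w^k-h_k\nabla L(w^k)\big),\qquad h_k\ge0.\tag{1.2}$$

The trust-region method TRIP of Kim, Sra and Dhillon [10] is built around a difficulty with (1.2). The step-sizes that work well in practice increase $\Phi$ from time to time, while the convergence proof needs descent. TRIP therefore tolerates a bounded number of non-monotonic iterations before it enforces descent. SpaRSA [16] makes a similar compromise through a non-monotone line search.

Is such a compromise free? A slow example for one algorithm cannot answer this, since a better step-size formula or acceptance test might repair it. We therefore construct a single objective on which *all* safeguarded step sequences are slow, and compare them with unrestricted sequences.

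The optimal unrestricted exponent $q_*$ is unknown, but the comparison does not need its value. Our main tool is an amplifier, which turns any problem that is hard for $n$ unrestricted steps into one that punishes closely spaced long steps.

We obtain three results:

(i) every safeguarded rule has exponent at most $3q_*/(q_*+2)$ (Theorem 3.5);

(ii) for infinitely many $N$, a problem-independent random schedule has a worst-case expected error that is smaller by a factor $N^{1/10}$ than that of every safeguarded rule (Theorem 3.7);

(iii) on mixed-norm regression, no descent rule beats $N^{-4/3}$ and no level-set rule beats $N^{-3/2}$ (Theorem 4.1).

## 2. Related Work & Background

The spectral steps of [2] are usually globalized by a non-monotone line search [7, 18] or a watchdog [5]. For methods with momentum, descent is free: a monotone version of FISTA keeps the rate $O(N^{-2})$ [3].

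Without momentum, the silver schedule [1] has error $O(N^{-q_s})$, where $q_s=\log_2(1+\sqrt2)\approx1.2716$. It extends to (1.2) [4]. The exponent $q_s$ is optimal among deterministic predetermined schedules [8, 17], and is slightly exceeded by adaptive and random ones [6, 20]. The lower bounds in [9, 12, 17] tailor the objective to a schedule fixed beforehand. For general rules that may inspect the problem, the best published lower bound we know is the classical $\Omega(N^{-2})$ [13].

The closest results concern one predetermined schedule that must be accurate at every iteration [11, 15, 17, 19]. They bound the largest step by an overshoot example and then bound the sum of the steps. In this way Tsai et al. [15] obtain the exponent $4/3$, which reappears in §4. We follow the same two-part plan, but our objective is fixed first and the steps may depend on it arbitrarily. We also borrow the idea of passing an overshoot along a chain of one-sided Huber functions from [9], which builds on [12]. Our latch in §3.2 is a variant of Nesterov's chain [13].

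### 2.1. Runs, safeguards and exponents

A *run* is any sequence (1.2). Its *time* at iterate $k$ is $\tau_k=\sum_{i<k}h_i$. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. We write $\Phi^*=\min\Phi$, $s_+=\max(s,0)$ and $s_-=\max(-s,0)$.

**Definition 2.1** (Safety). A run is *$r$-safe* if, among any $r$ consecutive iterates, at least one satisfies $\Phi(w^k)\le\Phi(w^0)$.

Monotone line searches and trust-region tests produce 1-safe runs. So do the searches of [7, 18], whatever their memory. A watchdog whose reference values decrease at bounded intervals, as in the analysis of TRIP, produces $r$-safe runs for a fixed $r$. When $R=0$ and the trust region is Euclidean, both phases of TRIP take steps of the form (1.2). We do not charge for rejected trial steps.

Until §4 we take $R=0$.

**Definition 2.2** (Confinement). For $0<\sigma\le1/8$, the class $\mathcal F_\sigma$ consists of the convex 1-smooth functions $\Phi$, in any finite dimension and with a starting point $w^0$, such that

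$$\Phi(w)-\Phi^*\ge\sigma\big(\|w-w^0\|^2-1\big)\quad\text{for all }w.$$

This condition places the minimizers in the unit ball around $w^0$ and imposes no growth inside that ball. Any problem with a known distance bound can be confined. Indeed, if $f$ is convex and 1-smooth with a minimizer within distance $d=1/\sqrt2$ of $w^0$, then

$$\tfrac12f(w)+\tfrac14\big(\|w-w^0\|-d\big)_+^2\tag{2.1}$$

keeps that minimizer and lies in $\mathcal F_{1/8}$.

Define

$$E_\sigma(N)=\sup_{\Phi\in\mathcal F_\sigma}\ \inf_{\text{runs}}\ \big(\Phi(w^N)-\Phi^*\big),$$

and let $E^r_\sigma(N)$ be the same quantity with the infimum over $r$-safe runs. The steps are chosen after $\Phi$, so lower bounds on these quantities apply to every adaptive or randomized rule. Put

$$q(\sigma)=\limsup_{N\to\infty}\frac{\log(1/E_\sigma(N))}{\log N},\qquad q_*=\inf_\sigma q(\sigma).$$

The classes $\mathcal F_\sigma$ grow as $\sigma$ decreases, and

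$$q_s\le q_*\le2.\tag{2.2}$$

The first inequality is the silver rate [1]. For the second, take Nesterov's quadratic [13, Theorem 2.1.7] with $w^0=0$. Each gradient step reaches at most one new coordinate, and points supported on the first $N$ coordinates have error at least $3\|w^*\|^2/(32(N+1)^2)$. The radial penalty in (2.1) preserves the first property. Hence $E_\sigma(N)\ge cN^{-2}$ for an absolute $c>0$.

## 3. The Price of a Safeguard

Fix $r\ge1$, $\sigma\le1/8$ and $q>q(\sigma)$. Implied constants in §§3.1–3.4 depend only on these three numbers.

### 3.1. A hard block

We first extract from the definition of $q(\sigma)$ a function on which no short run can prepare for a long step.

**Lemma 3.1.** *There is $C_0\ge1$ such that for every $n\ge1$, with $S=C_0n^q$, there is a convex 1-smooth function $u$ with the following properties:*

*(1) $\min u=0$, $u(0)=1$, and $u(\xi)\ge\frac\sigma2(\|\xi\|^2-S)$ for all $\xi$.*

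*(2) If $\xi$ ends a run on $u$ of at most $n$ steps from $0$, and $h\ge S$, then $u(\xi-h\nabla u(\xi))\ge h^2/S$.*

*Proof.* Choose $q'\in(q(\sigma),q)$ and $c>0$ with $E_\sigma(m)\ge cm^{-q'}$ for all $m\ge1$. Choose an integer $J=O(\log 2n)$ with $2^{-J}<c(Jn)^{-q'}$.

For $f\in\mathcal F_\sigma$ with starting point $0$ and minimum $0$, let $e_j$ be the infimum of $f$ over the endpoints of runs of $jn$ steps. Zero steps are allowed, so $e_j$ is nonincreasing. Also $e_0\le1/2$. Pick $f$ with $e_J\ge\frac c2(Jn)^{-q'}$. Then $e_{j+1}\ge e_j/2$ for some $j<J$.

Let $x$ end a run of $jn$ steps with $\delta:=f(x)\le2e_j$. Then $\delta\le1$ and $1/\delta=O(n^q)$. Set

$$u(\xi)=f(x+\sqrt\delta\,\xi)/\delta .$$

Every run on $u$ of at most $n$ steps from $0$ ends with $u\ge e_{j+1}/\delta\ge1/4$. Confinement gives $\|x\|^2\le1+1/\sigma$, and hence

$$u(\xi)\ge\tfrac\sigma2(\|\xi\|^2-S_1),\qquad S_1=(4+2/\sigma)/\delta.\tag{3.1}$$

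Suppose $u(\xi)\ge1/4$, and let $\xi^*$ minimize $u$. By (3.1), both $\|\xi\|$ and $\|\xi-\xi^*\|$ are at most $C_1\sqrt{S_1u(\xi)}$, where $C_1=4+\sqrt{2/\sigma}$. Convexity then gives $\|\nabla u(\xi)\|\ge\sqrt{u(\xi)}/(C_1\sqrt{S_1})$. For $h\ge2C_1^2S_1$ it follows that

$$\|\xi-h\nabla u(\xi)\|^2\ge\frac{h^2}{16C_1^2S_1}\ge2S_1 .$$

By (3.1), the value at this point is at least $\sigma h^2/(64C_1^2S_1)$. Take $C_0$ large enough that $C_0n^q\ge64C_1^2S_1/\sigma$. □

### 3.2. Clocks and latches

The *force* of a term on a variable is minus its partial derivative.

For $b>0$, let $\theta_b$ be the function that vanishes on $(-\infty,0]$ and has derivative $\min(1,s/b)$ at $s\ge0$. Then $\theta_b(s)\ge s-b/2$, with equality for $s\ge b$. The function $b\theta_b$ is 1-smooth.

If $p\ge0$ is convex and 1-smooth and $e\le2b$, then

$$\theta_b(p-e)\ \text{ is convex and 7-smooth.}\tag{3.2}$$

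Indeed, its Hessian is $\theta_b'\nabla^2p+\theta_b''\nabla p\nabla p^{\mathsf T}$ almost everywhere. Where $\theta_b''\neq0$, we have $\|\nabla p\|^2\le2p\le6b$.

**Clocks.** A clock with speed $v$ and deadline $\tau$ is the term

$$C_{v,\tau}(y)=v\theta_v(-y)+\tfrac12(y^0-y)_+^2,\qquad y^0=-v(\tau+1),$$

with $y$ started at $y^0$. It is convex, nonincreasing and 1-smooth, and its initial value is at most $v^2(\tau+1)$. If no other term acts on $y$ while $y\le0$, then

$$y^{k+1}=v(\tau_{k+1}-\tau-1)\qquad\text{whenever }\tau_k\le\tau.\tag{3.3}$$

**Latches.** For $s\in\mathbb R$ and $z\in\mathbb R^r$, with $z_{r+1}:=0$, let

$$\Lambda(s,z)=\tfrac12(s-z_1)_+^2+\tfrac12\sum_{j=1}^r(z_j-z_{j+1})^2,\qquad Z=\sum_{j=1}^rz_j .$$

Each latch has its own vector $z$, which starts at $0$ and appears in no other term. We have $|z_j|\le r\sqrt{2\Lambda}$ and $s\le(r+1)\sqrt{2\Lambda}$. Therefore

$$\Lambda\ge\frac{\max(0,\,Z,\,s+Z)^2}{18r^4},\qquad s_+^2+\|z\|^2=O(\Lambda).\tag{3.4}$$

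Suppose $z=0$ at iterate $k$. Each step reaches at most one more coordinate, so $z_r=0$ at iterates $k,\dots,k+r-1$. During these iterates, whatever the latch subtracts from $s$ is added to $Z$. Thus $Z\ge0$, and $s+Z$ changes only through other terms. We call this *conservation*. It holds for arbitrarily large steps.

### 3.3. The objective

Let $T$ be large, and set

$$\Delta=32,\qquad K=\log^3T,\qquad H_0=2^{18}C_0K,\qquad \bar H=14r^2T^{2/3}.$$

The objective $\Phi$ is a sum of blocks in disjoint variables. Clock variables start as prescribed in §3.2, and all others start at $0$.

**The base block** is $C_{v,2T}(y)+\frac12y_+^2$, with $v^2=1/T$.

**The wall blocks** are $C_{v,\tau}(y)+\Lambda(y,z)$, with $v^2=\bar H/T^2$. There is one for each multiple $\tau$ of $\bar H/4$ in $[0,2T]$.

**The amplifiers.** There is one for each power of two $H\in[H_0,\bar H]$ and each multiple $\tau$ of $H/4$ in $[0,2T]$. Put

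$$t=KH,\qquad n=\lfloor(H/H_0)^{1/q}\rfloor,\qquad v=T^{-2}.$$

Take $u$ from Lemma 3.1 for this $n$, so that $S\le2^{-18}H/K$. For $j\ge1$ define

$$R_j=2^{j-2}vH,\qquad c_j=\frac{R_j}{4t},\qquad \ell_j=\frac{R_j^2}{32t},\qquad a_j=32R_j,\qquad u_j(\xi)=\ell_j\,u(\xi/\sqrt{\ell_j}).$$

Runs on $u_j$ are rescaled runs on $u$ with the same steps. Let $m$ be the least index with $\ell_m>2\Delta$. Then $m=O(\log T)$ and $\ell_m\le8\Delta$. Put $B=(300r^4t\Delta)^{1/2}$, so that $B\ge R_m$.

The amplifier has variables $y_j,\xi_j,z^{(j)}$ for $j\le m$, and is the sum of the following terms:

- the clock $C_{v,\tau}(y_1)$, and $\frac12(y_j)_-^2$ for $j\ge2$;
- the *caps* $\dfrac{(y_j)_+^2}{8t}+\Lambda(y_j-B,\,z^{(j)})$, for $j\le m$;
- the *gates* $\theta_{\ell_j}\big(u_j(\xi_j)+c_j\theta_{c_j}(y_j)-\ell_j\big)$, for $j\le m$;
- the *valves* $\theta_{a_j^2}\big(u_j(\xi_j)+a_j\theta_{a_j}(2a_j-y_{j+1})-2a_j^2\big)$, for $j<m$.

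The intended behaviour is that a large $y_j$ opens gate $j$, a long step then makes $u_j$ large, and valve $j$ raises $y_{j+1}$. The variable $\xi_j$ enters only through $u_j$. Its update is therefore always

$$\xi_j\leftarrow\xi_j-\gamma h_k\nabla u_j(\xi_j)\quad\text{for some }\gamma\in[0,2].\tag{3.5}$$

So $\xi_j$ follows a run on $u_j$ whatever the other variables do, and Lemma 3.1 applies to it.

**Proposition 3.2.** *For large $T$:*

*(1) $\Phi$ is convex and 35-smooth, all its terms are nonnegative, and $\Phi^*=0$.*

*(2) $1\le\Phi(w^0)\le\Delta$.*

*(3) $\Phi(w)\ge\sigma_1(\|w-w^0\|^2-D^2)$ for all $w$, where $D^2=O(T\log^5T)$ and $\sigma_1>0$ is independent of $T$.*

*Proof.* (1) By (3.2), every term is convex and 7-smooth. Each variable occurs in at most five terms. All terms vanish when all variables are zero.

(2) Only clocks contribute at $w^0$. The base contributes between 2 and 3. There are at most $9T/\bar H$ walls, each contributing at most $3\bar H/T$. There are at most $9T$ amplifiers, each contributing at most $3T^{-3}$.

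(3) Each clock satisfies $y_-^2\le2(y^0)^2+4C_{v,\tau}(y)$, and $\|w^0\|^2=O(T)$. Together with (3.4), this bounds the squares of all $y$ and $z$ variables by a constant times their own terms, up to $O(T)$ in total and $O(B^2)=O(t)$ per cap.

Gate $j$ is at least $u_j-3\ell_j/2$. By Lemma 3.1(1), $\|\xi_j\|^2$ is at most a constant times this gate, plus $O(\ell_jS)=O(t)$.

For each of the $O(\log T)$ values of $H$ there are at most $9T/H$ amplifiers, each with $m$ stages and $t=KH$. Summing gives $\|w-w^0\|^2=O(\Phi(w)+T\log^5T)$. □

### 3.4. Analysis of safe runs

Call a run of $N$ steps *successful* if it is $r$-safe and $\Phi(w^N)<1$. A successful run remains safe when extended by zero steps. In particular, it cannot have $\Phi>\Delta$ at $r$ consecutive iterates of this extension. It must also have $\tau_N>T$, since otherwise the base block still has value at least 1.

**Lemma 3.3.** *In a successful run, $\tau_k\le T$ implies $h_k<\bar H$.*

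*Proof.* Suppose $h_k\ge\bar H$, and take a wall with deadline $\tau\in[\tau_k,\tau_k+\bar H/4]$. By (3.3), at iterate $k+1$ we have $y\ge v\bar H/2$ and $z=0$. The clock never lowers $y$. By conservation, $y+Z\ge v\bar H/2$ at $r$ consecutive iterates. At each of them, (3.4) gives

$$\Phi\ge\frac{\bar H^3}{72r^4T^2}>\Delta,$$

a contradiction. □

Fix one of the values $H$, with its $n,t,m$. Call a step *long* if $h_k\ge H$. A *stretch* is a set of at most $n$ consecutive steps, with sum at most $t$, all starting at times $\tau_k\le T$.

**Lemma 3.4** (Amplification). *In a successful run, every stretch contains fewer than $2m+2r$ long steps.*

*Proof.* Suppose not. By shortening the stretch, assume that its first step $h_k$ is long. Take an amplifier for $H$ with deadline $\tau\in[\tau_k,\tau_k+H/4]$. Through iterate $k$, only its clock exerts a force. So at iterate $k+1$ we have $y_1\ge vH/2=R_1$, and all its other variables are zero. From now on we consider only iterates from $k+1$ to the end of the stretch.

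*Step 1: slow decay.* Apart from its latch, the only downward forces on $y_j$ come from the quadratic part of its cap and from its gate. They total at most $((y_j)_++R_j)/(4t)$.

Consider any quantity $M$ that satisfies, at each step $h$,

$$M^{\rm new}\ge M-h\,\frac{M_++R_j}{4t}.\tag{3.6}$$

The right side is increasing in $M$, because $h\le t$. By induction, a starting value $M\ge A\ge R_j$ gives $M\ge A(1-s/(2t))\ge A/2$ after time $s\le t$. Similarly, a starting value $M=0$ gives $M\ge-R_j/4$.

*Step 2: the latches stay inactive.* Call an iterate *early* if at least $r$ steps of the stretch follow it. Suppose that some $y_j$ exceeds $B$ for the first time at an early iterate. Then $z^{(j)}=0$ there. By conservation, $M=y_j+Z$ satisfies (3.6) for $r$ iterates, so $M\ge B/2$ at each of them.

At each such iterate, either $y_j\ge B/4$ or $Z\ge B/4$. The cap is then at least $B^2/(128t)$ or at least $B^2/(288r^4)$. Both exceed $\Delta$, which is impossible.

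Hence all latches of this amplifier are inactive at early iterates, and each $y_j$ itself satisfies (3.6) there.

*Step 3: a gate stays open.* Once $y_j\ge R_j$, we have $y_j\ge R_j/2$ at all later early iterates. At those iterates,

$$c_j\theta_{c_j}(y_j)\ge c_jR_j/4=2\ell_j .$$

So the argument of gate $j$ is at least $\ell_j$. Its value is at least $\ell_j/2$, and $\gamma\ge1$ in (3.5).

*Step 4: two long steps open the next gate.* Let $j<m$, and suppose $y_j$ has reached $R_j$ by the end of long step number $2j-1$. The variable $\xi_j$ has made at most $n$ steps from $0$. By Step 3 and Lemma 3.1(2), long step number $2j$ produces

$$u_j\ge\ell_jH^2/S\ge2^{13}R_j^2\ge6a_j^2 .$$

By convexity, (3.5) and $\|\nabla u_j\|^2\le2u_j$, each later step satisfies $u_j^{\rm new}\ge(1-4h)u_j$. Hence $u_j\ge3a_j^2$ at the start of every step that begins within the next $1/8$ unit of time. These steps sum to more than $1/8$, and they end no later than long step number $2j+1$.

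During these steps, as long as $y_{j+1}<R_{j+1}$, valve $j$ pushes $y_{j+1}$ up with force $a_j=16R_{j+1}$. The net upward force is at least $15R_{j+1}$. By Step 1, $y_{j+1}$ starts this period at or above $-R_{j+1}/4$. Since $15/8-1/4>1$, it reaches $R_{j+1}$.

*Conclusion.* By induction, $y_m$ reaches $R_m$ by the end of long step number $2m-1$. At least $2r+1$ steps remain, so the next $r$ iterates are early. At each of them gate $m$ is at least $\ell_m/2>\Delta$, a contradiction. □

We can now prove the lower bound.

**Theorem 3.5** (Price of safeguarding). *For every $r\ge1$ and $\epsilon>0$ there is $\sigma_0>0$ such that, for all sufficiently large $N$,*

$$E^r_{\sigma_0}(N)\ \ge\ N^{-\frac{3q_*}{q_*+2}-\epsilon}.$$

*In particular, $E^r_{\sigma_0}(N)\ge N^{-3/2-\epsilon}$.*

*Proof.* Choose $\sigma$ and $q$ with $q(\sigma)<q<q_*+\epsilon/2$, and build $\Phi$ as above. Suppose a successful run of $N$ steps exists. Consider its steps with $\tau_k\le T$. By Lemma 3.3 they are all below $\bar H$, so their sum lies in $(T,2T]$.

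For a given $H$, cut these steps greedily into stretches, leaving any step larger than $t$ as a piece of its own. Each piece except the last either has $n$ steps, or has sum larger than $t$ once the following step is included. Since $t\le T$, the number of pieces is at most

$$N/n+4T/t+1\le N/n+5T/t .$$

By Lemma 3.4, each piece contains $O(\log T)$ long steps. Also $H/n\le2H_0H^{1-1/q}$. The steps with sizes in $[H,2H)$ therefore sum to at most

$$O(\log T)\,\big(NH_0\bar H^{1-1/q}+T/K\big).$$

Steps below $2H_0$ contribute at most $2NH_0$. Summing over $H$ gives

$$T\le O\big(N\bar H^{1-1/q}\log^5T\big)+O(T/\log T).$$

As $\bar H=O(T^{2/3})$, this forces

$$T^{(q+2)/(3q)}=O(N\log^5T).$$

For $T=N^{3q/(q+2)+\epsilon/4}$ and large $N$, that is false. So every $r$-safe run has $\Phi(w^N)\ge1$.

By Proposition 3.2, the function $\Phi(w^0+Dw)/(35D^2)$, started at $0$, lies in $\mathcal F_{\sigma_0}$ with $\sigma_0=\min(\sigma_1/35,1/8)$. This rescaling maps safe runs to safe runs. Hence $E^r_{\sigma_0}(N)\ge1/(35D^2)$. The claim follows because $D^2=O(T\log^5T)$ and $3q/(q+2)$ has derivative below 1 for $q\ge1$. The last assertion uses (2.2). □

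### 3.5. Blind schedules

The quantity $E_\sigma$ lets the steps depend on the objective. A minimax argument removes this dependence.

**Proposition 3.6.** *For every $\sigma$ and $N$ there is a probability distribution on $(h_0,\dots,h_{N-1})$ such that*

$$\mathbb E\,[\Phi(w^N)-\Phi^*]\le3E_\sigma(N)\quad\text{for all }\Phi\in\mathcal F_\sigma .$$

*Proof.* Translate all starting points to $0$. Let $e_\Phi(h)$ be the final error of schedule $h$ on $\Phi$; it is continuous in $h$. For $0<\pi<1$ and $\Phi_1,\Phi_2\in\mathcal F_\sigma$, the function

$$\pi\Phi_1(w_1/\sqrt\pi)+(1-\pi)\Phi_2(w_2/\sqrt{1-\pi})$$

lies in $\mathcal F_\sigma$ and has error $\pi e_{\Phi_1}+(1-\pi)e_{\Phi_2}$. So the functions $e_\Phi$ form a convex set.

Let $Q$ be a diagonal quadratic with $N+1$ distinct eigenvalues in $[1/2,1]$, whose minimizer has equal coordinates and squared norm $1/2$. Then $Q\in\mathcal F_{1/8}$. A bound on $e_Q(h)$ bounds the polynomial $\prod_k(1-h_k\lambda)$ at $N+1$ points. It therefore bounds the coefficients, one of which is $-\sum_kh_k$. Hence $\mathcal K=\{h\ge0:e_Q(h)\le3E_\sigma(N)\}$ is compact.

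Averaging $e_\Phi$ with $e_Q$ shows that some $h$ satisfies $e_\Phi(h)+e_Q(h)\le3E_\sigma(N)$. Thus $\min_{\mathcal K}e_\Phi\le3E_\sigma(N)$ for every $\Phi$.

The probability measures on $\mathcal K$ form a weak-* compact convex set, and $(\mu,e)\mapsto\int e\,d\mu$ is bilinear and separately continuous. Sion's minimax theorem [14] gives

$$\min_\mu\sup_\Phi\int e_\Phi\,d\mu=\sup_\Phi\min_{\mathcal K}e_\Phi\le3E_\sigma(N).\qquad\square$$

**Theorem 3.7** (Separation). *For every $r\ge1$ and every sufficiently small $\sigma$, there are infinitely many $N$ for which a random schedule, independent of the problem, satisfies*

$$\sup_{\Phi\in\mathcal F_\sigma}\mathbb E\,[\Phi(w^N)-\Phi^*]\ \le\ N^{-1/10}\,E^r_\sigma(N).$$

*Proof.* By (2.2),

$$q_*-\frac{3q_*}{q_*+2}=\frac{q_*(q_*-1)}{q_*+2}\ge\frac{q_s(q_s-1)}{q_s+2}>0.105 .$$

Apply Theorem 3.5 with $\epsilon=0.002$, and take $\sigma\le\sigma_0$, so that $E^r_\sigma\ge E^r_{\sigma_0}$. Since $q(\sigma)\ge q_*$, we have $E_\sigma(N)\le N^{-q_*+\epsilon}$ for infinitely many $N$. For these $N$, Proposition 3.6 bounds the ratio of the two errors by $3N^{-0.101}$, which is eventually below $N^{-1/10}$. □

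## 4. Mixed-Norm Regression

We now return to (1.2) with a quadratic loss and a nonsmooth regularizer. The lasso,

$$\Phi(w)=\tfrac12\|Xw-b\|^2+\lambda\|w\|_1,$$

is the group lasso with singleton groups and the multi-task lasso with one task. The next theorem therefore applies to all three problems.

**Theorem 4.1.** *There is an absolute $c>0$ such that, for every $N\ge1$, each of the following holds for some lasso problem with $\|X\|_2\le1$, a minimizer $w^*$ and a non-optimal starting point $w^0$:*

*(1) Every run along which $\Phi$ is nonincreasing has $\Phi(w^N)-\Phi^*\ge c\,\|w^0-w^*\|^2N^{-4/3}$.*

*(2) Every 1-safe run has $\Phi(w^N)-\Phi^*\ge c\,\|w^0-w^*\|^2N^{-3/2}$.*

*Proof.* We construct a problem with $\lambda=1$ and $\|X\|_2^2\le2$; dividing it by 2 gives the stated normalization. Let $C$ be a large absolute constant. In case (1) take $T=\lceil CN^{4/3}\rceil$ and $H=40\sqrt T$. In case (2) take $T=\lceil CN^{3/2}\rceil$ and $H=9T^{2/3}$. In both cases $8\le H\le T$. The *excess* of a block is its value minus its minimum.

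*Pair blocks.* For $i=1,\dots,2T$, include

$$\tfrac12\rho^2+|x|+|y|,\qquad\rho=x-y-T,$$

started at $(x,y)=(T+i,\,i)$. A minimizer is $(T-1,0)$, and the excess is always at least $(\rho+1)^2/2$.

While $\tau_k\le i$, the iterate is $(T+i-\tau_k,\ i-\tau_k)$, with excess $2(i-\tau_k)+\frac12$. If $\tau_k\le i\le\tau_{k+1}$, soft-thresholding gives

$$\rho^{k+1}=-\min(T,\ \tau_{k+1}-i).\tag{4.1}$$

The initial excesses sum to at most $7T^2$.

*Scalar blocks.* Let $a_0,\dots,a_N$ be the extremal points of the degree-$N$ Chebyshev polynomial on $[2/H,1]$. For each $j$, include $\frac12a_j(x-b_j)^2+|x|$, started with excess $T^2/(N+1)$. Choose $b_j$ so large that every point with excess at most $8T^2$ is positive.

The total initial excess is at most $8T^2$. Along a 1-safe run the scalar variables therefore stay positive, and step $k$ multiplies the excess of block $j$ by $(1-h_ka_j)^2$. Moreover $\|w^0-w^*\|^2=O(T^3+HT^2)=O(T^3)$.

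*The steps are below $H$.* Let $\tau_k\le T$ and $h=h_k\ge8$, and put $h'=\min(h,T)$. At least $h'/8$ pair indices lie in $[\tau_k,\tau_k+h'/4]$. By (4.1), each of these pairs has excess at least $h'^2/8$ after the step. Safety gives $h'^3/64\le8T^2$, so $h=h'\le8T^{2/3}$. This proves $h<H$ in case (2).

For case (1), we claim that a step $h\ge4$ lowers a pair by at most $12h$, from any position. Each coordinate moves by at most $h(|\rho|+1)$, and

$$\rho^{\rm new}=(1-2h)\rho+hs\quad\text{for some }|s|\le2 .$$

The value therefore changes by at least

$$\tfrac12(\rho^{\rm new})^2-\tfrac12\rho^2-2h(|\rho|+1).$$

If $|\rho|\le4$, this is at least $-12h$. If $|\rho|\ge4$, then $|\rho^{\rm new}|\ge\frac54h|\rho|$ and it is nonnegative. The claim follows.

Now suppose $h\ge H$. No scalar block decreases, since $ha_j\ge2$. Each of the at least $h/8$ pairs selected above had excess at most $h$ before the step. So $\Phi$ changes by at least $h^3/64-24Th>0$, contradicting monotonicity. Hence $h<H$ in case (1) too.

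*The time stays below $T$.* Suppose $k\le N$ is the first index with $\tau_k>T$, and let $p(a)=\prod_{i<k}(1-h_ia)$. The scalar blocks give $p(a_j)^2\le8(N+1)$ for every $j$.

Let $P_N$ be the Chebyshev polynomial of degree $N$ on $[2/H,1]$, normalized to have maximum modulus 1 there. By Lagrange interpolation, a polynomial of degree at most $N$ that is bounded by $M$ at the $a_j$ is bounded by $M|P_N|$ outside the interval. Also

$$|P_N(-1/H)|\le\cosh\big(N\operatorname{arccosh}(1+12/H)\big)\le e^{5N/\sqrt H}.$$

Since every $h_i<H$,

$$e^{T/(2H)}\le p(-1/H)\le\sqrt{8(N+1)}\;e^{5N/\sqrt H}.$$

This says $T\le10N\sqrt H+H\log(8N+8)$, which fails in both cases when $C$ is large.

Thus $\tau_N\le T$. The pairs with $i>T$ then have total excess at least $T^2$, which is $\Omega(\|w^0-w^*\|^2/T)$. □

Monotone FISTA has error $O(\|w^0-w^*\|^2N^{-2})$ on the same problems [3]. No step-size formula or acceptance test can therefore bring (1.2) to that rate while keeping its iterates in the initial level set.

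## 5. Conclusions and Future Work

For scalar-model methods, a safeguard lowers the optimal exponent of convergence. Full knowledge of the objective, unlimited rejected trials and any bounded non-monotonic phase do not recover the loss.

The separation has limits. It is proved on confined problems, for a fixed window $r$, and for infinitely many horizons. The random schedule is shown to exist but is not constructed. We have not determined $q_*$, and we do not claim that the exponents $3q_*/(q_*+2)$, $4/3$ and $3/2$ are sharp. It remains open whether confinement can be dropped from Theorem 3.7, and how fast the window must grow with $N$ before the loss disappears.

## References

[1] Altschuler, J. M. and Parrilo, P. A. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Math. Program.*, 2025.

[2] Barzilai, J. and Borwein, J. M. Two-point step size gradient methods. *IMA J. Numer. Anal.*, 8, 1988.

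[3] Beck, A. and Teboulle, M. Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems. *IEEE Trans. Image Process.*, 18, 2009.

[4] Bok, J. and Altschuler, J. M. Accelerating proximal gradient descent via silver stepsizes. In *COLT*, 2025.

[5] Chamberlain, R. M., Powell, M. J. D., Lemaréchal, C., and Pedersen, H. C. The watchdog technique for forcing convergence in algorithms for constrained optimization. *Math. Program. Study*, 16, 1982.

[6] Divilkovskiy. Adaptive gradient descent breaks the silver rate. arXiv:2612.38130.

[7] Grippo, L., Lampariello, F., and Lucidi, S. A nonmonotone line search technique for Newton's method. *SIAM J. Numer. Anal.*, 23, 1986.

[8] Jeong, Y. and Hong, Y. Silver rate is sharp for gradient descent. arXiv:2611.30100.

[9] Jung, M., Cho, H., and Yun, C. Stronger lower bounds for (non-)anytime acceleration of gradient descent. arXiv:2609.04032.

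[10] Kim, D., Sra, S., and Dhillon, I. A scalable trust-region algorithm with application to mixed-norm regression. In *ICML*, 2010.

[11] Kornowski, G. and Shamir, O. Open problem: Anytime convergence rate of gradient descent. In *COLT*, 2024.

[12] Ma, J. and Chen, Y. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418.

[13] Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[14] Sion, M. On general minimax theorems. *Pacific J. Math.*, 8, 1958.

[15] Tsai, C.-E., Fatkhullin, I., Zhang, L., and He, N. Lower bounds for anytime acceleration of gradient descent. arXiv:2607.02053.

[16] Wright, S. J., Nowak, R. D., and Figueiredo, M. A. T. Sparse reconstruction by separable approximation. *IEEE Trans. Signal Process.*, 57, 2009.

[17] Ye, Y. and Liu, K. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152.

[18] Zhang, H. and Hager, W. W. A nonmonotone line search technique and its application to unconstrained optimization. *SIAM J. Optim.*, 14, 2004.

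[19] Zhang, Z., Lee, J. D., Du, S. S., and Chen, Y. Anytime acceleration of gradient descent. arXiv:2411.17668.

[20] On randomization in smooth convex optimization and beating the silver exponent. arXiv:2612.42935.
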